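# Design Measures Efficient for Every Degree of Error Asymmetry, with Application to Binary Design Points

Claude

*Autonomous unpublished manuscript*

**Abstract**: Optimal design measures under second-order least squares estimation depend on an asymmetry parameter $t$ of the error distribution, which is seldom known in advance. We ask how much efficiency this ignorance can cost on an arbitrary design space. The exact answer is obtained under both the *D*- and *A*-criteria, for every range $0\le t<\tau$. In particular, with $q$ parameters, there is always a measure having *D*-efficiency at least $1-q^q/(q+1)^{q+1}$ for all $t$, and one having *A*-efficiency at least $1/2$ for all $t$. For $q\ge2$, neither constant can be improved. Binary design points with odd $q\ge3$ are shown to attain the first bound. The smallest support size of the resulting measures is also studied.

## 1. Introduction

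Under asymmetric errors, second-order least squares (SLS) estimation improves upon ordinary least squares (OLS) estimation (Wang and Leblanc, 2008). The associated design problem was formulated by Gao and Zhou (2014), and its approximate theory was developed by Bose and Mukerjee (2015), hereafter BM. Further theory and algorithms appear in Gao and Zhou (2017), Yin and Zhou (2017) and Yeh and Zhou (2021); see Zabolotnii (2026) for a recent review. In this literature, an optimal measure is found for a given value of a parameter $t\in[0,1)$ determined by the error distribution. As $t$ is usually unknown, BM emphasized that, for binary design points, certain fixed measures remain optimal or efficient over a long range of $t$. It is natural to ask whether every design space admits such a measure, and what efficiency can be guaranteed. To our knowledge, robustness to $t$ has been examined only for particular models, or in situations where the optimum does not involve $t$.

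We answer this question in Section 2, which gives the best possible guarantee under both the *D*- and *A*-criteria for any given upper bound on $t$. When there is no such bound, the guarantees take a simple form and are met by maximizing explicit criteria free from $t$. Section 3 returns to binary design points. With an odd number of parameters and $t$ unrestricted, these turn out to form a least favorable design space under the *D*-criterion.

Our formulation is in terms of maximin efficiency (Müller, 1995; Dette, 1997). We also draw on compound criteria (Läuter, 1974) and on the duality between designs and covering ellipsoids (Titterington, 1975). The closest earlier guarantee known to us comes from the efficiency bound of Atwood (1969). Combined with (2) below, it gives *D*-efficiency at least $q/(q+1)$, for all $t$, to a measure that is *D*-optimal after an intercept is added to the model. Theorem 3 lowers this loss by a factor tending to $e$, and shows that no further reduction is possible.

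## 2. Sharp efficiency bounds

An observation at a design point $x$ has expectation $x^T\theta$, where $\theta$ is $q\times1$. A design space $\Omega$ is any finite set spanning $\mathbb R^q$. Writing $\mathrm E_p$ for the average under a design measure $p$ on $\Omega$, let

$$G(p)=\mathrm E_p(xx^T),\qquad g(p)=\mathrm E_p(x),\qquad H_t(p)=G(p)-t\,g(p)g(p)^T. \tag{1}$$

Then $H_t(p)$ is the information matrix under SLS estimation, with $t=\mu_3^2/\{\mu_2(\mu_4-\mu_2^2)\}$ in terms of the central moments of the errors. The argument $p$ is dropped when convenient, and $\lambda_t=(1-t)/t$ throughout.

Since $G-gg^T$ is nonnegative definite, $H_t/(1-t)$ is nondecreasing in $t$, and $H_t$ is nonsingular if and only if $G$ is. In that case, put $\beta=G^{-1}g$ and

$$s=s(p)=\min_\gamma \mathrm E_p(1-\gamma^Tx)^2=1-g^TG^{-1}g.$$

Then

$$\det H_t=(1-t+ts)\det G,\qquad H_t^{-1}=G^{-1}+\beta\beta^T/(s+\lambda_t). \tag{2}$$

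Let $D_t(p)=\det H_t(p)$ and $A_t(p)=1/\operatorname{tr}\{H_t(p)^{-1}\}$, the latter being zero if $H_t(p)$ is singular. Denote their maxima over $p$ by $\bar D_t$ and $\bar A_t$. The efficiencies of $p$ are

$$\mathrm{eff}_D(p,t)=\{D_t(p)/\bar D_t\}^{1/q},\qquad \mathrm{eff}_A(p,t)=A_t(p)/\bar A_t.$$

If it is known only that $t<\tau$, where $0<\tau\le1$, then the highest efficiencies that can be ensured on $\Omega$ are

$$M_D(\Omega,\tau)=\max_p\inf_{0\le t<\tau}\mathrm{eff}_D(p,t),\qquad M_A(\Omega,\tau)=\max_p\inf_{0\le t<\tau}\mathrm{eff}_A(p,t).$$

The maximizing measures are called *D*- and *A*-maximin. For $\tau<1$, including $t=\tau$ makes no difference, by continuity.

Two lemmas precede the main results. The first converts an ellipsoid covering $\Omega$ into bounds valid for all $t$. The second identifies $M_D$ through the largest relative gap between the convex function $\bar D_t$ and its chord. All proofs are deferred to the appendix.

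**Lemma 1**. *Let a $q\times q$ matrix $B$ and a vector $b$ satisfy $\|Bx-b\|^2\le R$ for all $x\in\Omega$. Then, for $0<t<1$,*

(a) $(\det B)^2\bar D_t\le\{(R+\lambda_t\|b\|^2)/q\}^q$,

(b) $(\operatorname{tr}B)^2\bar A_t\le R+\lambda_t\|b\|^2$.

**Lemma 2**. *For $0<\tau<1$,*

$$M_D(\Omega,\tau)^q=\min_{0\le t\le\tau}\frac{\tau\bar D_t}{(\tau-t)\bar D_0+t\bar D_\tau}.$$

In Theorems 1–3, $\inf_\Omega$ is taken over all design spaces in $\mathbb R^q$.

**Theorem 1**. *Let $q\ge1$, $0<\tau<1$ and $c_u=(1-u)(q-u)/u^2$. Then*

$$\inf_\Omega M_D(\Omega,\tau)^q=\inf_{0<u\le t\le\tau}\ \frac{\tau(c_u+\lambda_t)^q}{(\tau-t)(1-u)^{-1}(c_u+\lambda_u)^q+t(c_u+\lambda_\tau)^q}. \tag{3}$$

The *A*-criterion is harder because $A_t(p)$, unlike $D_t(p)$, is not linear in $t$, so the interior of the range needs separate attention. The answer, however, does not depend on $q$.

**Theorem 2**. *Let $q\ge2$ and $0<\tau<1$. With $\rho=1-w+w(1-m)^2$, define*

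$$f(w,m)=\frac{1-w}{\rho+w\lambda_\tau m^2}+\frac{w\rho}{\rho+w(1-w)\lambda_\tau m^2}. \tag{4}$$

*Then $\inf_\Omega M_A(\Omega,\tau)=1/\sup\{f(w,m):0<w<1,\ 0\le m\le1\}$.*

We next take $\tau=1$, i.e., $t$ is completely unknown. If the model has an intercept, in the sense that $\gamma^Tx=1$ on $\Omega$ for some $\gamma$, then $s=0$ and $\beta=\gamma$ in (2). The OLS optimal measures are then optimal for all $t$; cf. Gao and Zhou (2014). Parts (a) and (b) below cover every other model.

**Theorem 3**. *Let $\kappa_q=1-q^q/(q+1)^{q+1}$.*

(a) *In a model without intercept, any $p$ maximizing $\{\det G(p)\}^{\kappa_q/q}s(p)^{1-\kappa_q}$ satisfies $\mathrm{eff}_D(p,t)\ge\kappa_q$ for all $0\le t<1$.*

(b) *In a model without intercept, any $p$ maximizing $s(p)A_0(p)$ satisfies $\mathrm{eff}_A(p,t)\ge1/2$ for all $0\le t<1$.*

(c) $\inf_\Omega M_D(\Omega,1)=\kappa_q$ *for $q\ge1$, and* $\inf_\Omega M_A(\Omega,1)=1/2$ *for $q\ge2$.*

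Table 1 illustrates these results. The elementary guarantees for an OLS optimal measure are only $(1-\tau)^{1/q}$ and $1-\tau$. As a guide to the choice of $\tau$, centered exponential errors have $t=1/2$, and all centered gamma errors have $t<2/3$.

Table 1. *Best efficiency that can be guaranteed on every design space (rounded)*

| $\tau$ | 0.3 | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|---|
| *D*-criterion, $q=2$ | 0.97 | 0.95 | 0.92 | 0.88 | 0.85 |
| *D*-criterion, $q=5$ | 0.99 | 0.98 | 0.97 | 0.95 | 0.93 |
| *A*-criterion, any $q\ge2$ | 0.94 | 0.88 | 0.81 | 0.68 | 0.50 |

A linear transformation of $\Omega$ extends the *A*-results to $\operatorname{tr}(LH_t^{-1})$, for any positive definite $L$. The constant $1/2$ might suggest that concavity alone is at work, through equal mixing of two measures suited to the two ends of the range. The next example shows that concavity gives no guarantee free from $q$.

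**Example 1**. Take the smallest diagonal element of $H_t$ as the criterion. It is concave, monotone and homogeneous. For $0<\varepsilon<1$, let $c$ have $k$th element $\varepsilon^{(1-k)/2}$, and let $d_l$ have its first $l$ elements $\varepsilon^{l/2}$ and the rest zero. Put $\Omega=\{c\pm d_l:1\le l\le q\}$.

At $t=1-\varepsilon^{2l}$, equal masses on $c\pm d_l$ give $H_t=d_ld_l^T+\varepsilon^{2l}cc^T$, whose diagonal elements are all at least $\varepsilon^l$. Any measure, however, assigns mass at most $1/q$ to some pair $c\pm d_l$. At the corresponding $t$, the $l$th diagonal element of its $H_t=(G-gg^T)+\varepsilon^{2l}gg^T$ is at most $\varepsilon^l/q+\varepsilon^{l+1}+4\varepsilon^{l+1}$. Thus no measure has efficiency above $1/q+5\varepsilon$ for all $t$. □

## 3. Binary design points

Now let $q\ge3$ and let $\Omega$ consist of the $2^q-1$ nonnull binary vectors, as in weighing with a spring balance. Write $1_q$ for the vector of ones and $J_q=1_q1_q^T$. Put $t_*=q/(q+1)$ for odd $q$ and $t_*=(q+1)/(q+2)$ for even $q$.

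BM (Theorems 2 and 3, Lemma A.1) gave a measure $p_*$ with $G(p_*)=(I_q+J_q)/(4t_*)$ which is *D*-optimal for $t\le t_*$. For odd $q$, it is also *A*-optimal over this range. Thus only $\tau>t_*$ needs study under the *D*-criterion.

*3.1 Maximin design measures*

**Theorem 4**. *Let $t_*<\tau\le1$, and $u=q\tau/\{q+1-(t_*/\tau)^q\}$.*

(a) *A measure $p$ is D-maximin if and only if $G(p)=(I_q+J_q)/(4u)$. Moreover, $M_D(\Omega,\tau)=t_*/u$.*

(b) *For odd $q$, $M_D(\Omega,1)=\kappa_q$, whereas $M_A(\Omega,1)\ge1-1/(2q+2)$.*

By Theorems 3 and 4, when $q$ is odd, no design space in $\mathbb R^q$ suffers more from complete ignorance of $t$, under the *D*-criterion, than the binary one. This holds even though a single measure is exactly optimal for all $t\le q/(q+1)$. Under the *A*-criterion the same space is far from least favorable. We do not claim that the lower bound on $M_A$ in (b) is exact.

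The gain over $p_*$ can be appreciable. With $q=3$ and $\tau=0.9$, the minimum *D*-efficiency rises from 0.884 to 0.950. With $\tau=1$ it rises from zero, since $s(p_*)=0$ for odd $q$.

*3.2 The smallest support size*

For $q\equiv3\pmod4$, BM used Hadamard matrices to replace $p_*$ by an equivalent measure on $q$ points. Protection beyond $t_*$ requires four more points.

**Theorem 5**. *Let $q\equiv3\pmod 4$ and $t_*<\tau\le1$. Every D-maximin measure has at least $q+4$ support points. This number is attained whenever a Hadamard matrix of order $(q+1)/2$ exists.*

The construction is explicit, and its support does not depend on $\tau$. For instance, with $q=7$, eleven points yield *D*-efficiency at least $0.9509$ for every $t$.

## Appendix: Proofs

We use two facts from BM (equation (A.1) and Lemma 2 there). First, $H_t(p)$ is concave in $p$ in the nonnegative definite ordering, so that $D_t^{1/q}$ and $A_t$ are concave. Second, if $G(p)$ is nonsingular, the derivatives of $\log D_t$ and $A_t$ at $p$, towards the unit mass at $x$, are respectively

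$$\|Bx-b\|^2+\lambda_t\|b\|^2-q,\quad\text{with } B=H_t^{-1/2}, \tag{A.1}$$

$$\|Bx-b\|^2+\lambda_t\|b\|^2-A_t(p),\quad\text{with } B=A_t(p)H_t^{-1}. \tag{A.2}$$

In both cases $b=tBg$, and the terms in $b$ are absent if $t=0$. Below, $e_1,\dots,e_q$ are the unit vectors.

**Lemma A.1**. *Let $\Psi(w,p)$, $0\le w\le1$, be continuous in $(w,p)$ and concave in $p$. Then the set $S$ of pairs $(w,p)$ such that $p$ maximizes $\Psi(w,\cdot)$ is connected. Hence any two nonempty closed subsets covering $S$ intersect.*

*Proof.* The set $S$ is compact, and its section at each $w$ is nonempty and convex. If $S$ were split into two disjoint nonempty closed sets, each section would lie in one of them. Their projections would then split $[0,1]$ in the same way, which is impossible. □

***Proof of Lemma 1.*** By (1), for any $p$,

$$\mathrm E_p\|Bx-b\|^2+\lambda_t\|b\|^2=\operatorname{tr}(BH_tB^T)+t^{-1}\|b-tBg\|^2. \tag{A.3}$$

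So $\operatorname{tr}(BH_tB^T)\le R+\lambda_t\|b\|^2$. Part (a) follows from the arithmetic-geometric mean inequality, and (b) from $(\operatorname{tr}B)^2\le\operatorname{tr}(BH_tB^T)\operatorname{tr}(H_t^{-1})$. □

***Proof of Lemma 2.*** Denote the minimum by $c\ (\le1)$. By (2), $D_t(p)$ is linear in $t$. Applying this to a maximin measure gives

$$\tau\bar D_t\ge M_D^q\{(\tau-t)\bar D_0+t\bar D_\tau\},$$

so $M_D^q\le c$.

Conversely, use Lemma A.1 with $\Psi=D_{w\tau}^{1/q}$. On $S$,

$$(1-w)D_0(p)+wD_\tau(p)=\bar D_{w\tau}\ge c\{(1-w)\bar D_0+w\bar D_\tau\}.$$

Hence $S$ is covered by the closed sets on which $D_0(p)\ge c\bar D_0$ and $D_\tau(p)\ge c\bar D_\tau$. These contain the sections at $w=0$ and $w=1$, respectively, so some $p$ satisfies both inequalities. Since $D_t(p)$ is linear and $\bar D_t$ is convex in $t$, we get $D_t(p)\ge c\bar D_t$ on $[0,\tau]$. □

***Proof of Theorem 1.*** The right side of (3) is at most 1, and the ratio in Lemma 2 equals 1 at $t=0,\tau$. Fix $0<t<\tau$, let $p$ be *D*-optimal at $t$, and take $B,b$ as in (A.1). Then $\|Bx-b\|^2\le q-\lambda_t\|b\|^2$ on $\Omega$, and Lemma 1(a) yields

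$$\bar D_v/\bar D_t\le\{1+(\lambda_v-\lambda_t)\|b\|^2/q\}^q,\qquad 0<v<1.$$

If $b=0$, the ratio in Lemma 2 is therefore at least 1. Otherwise, put $c=q/\|b\|^2-\lambda_t$, so that the last bound becomes $\{(c+\lambda_v)/(c+\lambda_t)\}^q$.

As $H_t-(1-t)gg^T$ is nonnegative definite, $\|b\|^2\le t^2/(1-t)$, i.e., $c\ge c_t$. Hence $c=c_u$ for some $0<u\le t$. Use the bound at $v=u$ and $v=\tau$, and note from (2) that $\bar D_0\le\bar D_u/(1-u)$. Lemma 2 now shows that $M_D^q$ is at least the right side of (3).

For sharpness, fix $0<u\le t\le\tau$. For $v\in\{u,\tau\}$, put $h_v=(c_u+\lambda_v)/q$. Since

$$c_u\ge c_v=q\lambda_v(1+\lambda_v)-\lambda_v,$$

we have $h_v-\lambda_v\ge\lambda_v^2$, with equality at $v=u$. Hence there is a measure $p_v$ with independent coordinates, the first taking the values $1\pm(h_v-\lambda_v)^{1/2}$ with mean $1+\lambda_v$, and the others taking the values $\pm h_v^{1/2}$ with mean zero.

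By (1), $H_v(p_v)=h_vI_q$. Under $p_u$, the first coordinate is constant, so $D_0(p_u)=h_u^q/(1-u)$. Let $\Omega$ be the union of the two supports. Then $\|x-e_1\|^2=c_u$ on $\Omega$, and Lemma 1(a) gives $\bar D_t\le\{(c_u+\lambda_t)/q\}^q$. By Lemma 2, $M_D^q$ is at most the ratio in (3). □

***Proof of Theorem 2.*** Write $\kappa=1/\sup f$. Since $f(w,0)=1$, we have $\kappa\le1$. Steps 1–4 show that $M_A\ge\kappa$, and Step 5 proves sharpness.

*Step 1.* Let $S$ be as in Lemma A.1, with $\Psi=(1-w)A_0+wA_\tau$. For $(w,p)\in S$, the matrix $G(p)$ is nonsingular. Put

$$B_0=A_0(p)G^{-1},\qquad B_1=A_\tau(p)H_\tau^{-1},\qquad b=\tau B_1g,$$

and $R=\Psi(w,p)-w\lambda_\tau\|b\|^2$. Both $B_0$ and $B_1$ have trace 1. By (A.2),

$$(1-w)\|B_0x\|^2+w\|B_1x-b\|^2\le R,\qquad x\in\Omega. \tag{A.4}$$

Here $R>0$. This is clear if $w<1$. If $w=1$ and $R=0$, then every $x$ equals $\tau g$, which forces $g=0$ and $\Omega=\{0\}$.

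Let $z=w\|b\|^2/R$, so that $\Psi(w,p)=R(1+z\lambda_\tau)$. The definition of $s$, applied coordinatewise, gives $\mathrm E_p\|B_1x-b\|^2\ge s\|b\|^2$. Hence, by (A.4),

$$zs\le1. \tag{A.5}$$

For $0<w<1$ and any real $c$, (A.4) and the Cauchy–Schwarz inequality give

$$\|\{(1-c)B_0+cB_1\}x-cb\|^2\le R\{(1-c)^2/(1-w)+c^2/w\}.$$

Applying Lemma 1(b) and minimizing over $c$, we obtain

$$\bar A_t\le F(t):=\frac{R}{1-w+w/(1+z\lambda_t)},\qquad 0<t<1. \tag{A.6}$$

For $w=0$ or $1$, (A.6) follows on taking $c=w$. It extends to $t=0$, with $F(0)$ defined as a limit.

*Step 2.* With $\rho$ as in the theorem and $w>0$, the quantity $wm^2/\rho$ increases from 0 to $w/(1-w)$ as $m$ goes from 0 to 1. If $(1-w)z<w$, define $m\in[0,1)$ by $wm^2/\rho=z$. Otherwise, put $m=1$. In either case, $\rho>0$ and $z\ge wm^2/\rho$. Also, $\rho$ is continuous on $S$, because $m$ is continuous where $w>0$, and $1-w\le\rho\le1$.

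Let $u=wm(1-m)/(1-wm)$, so that $1-u=\rho/(1-wm)$. Then

$$F(u)/(1-u)=R/\rho. \tag{A.7}$$

Indeed, if $0<m<1$, then $1+z\lambda_u=1/(1-m)$ and $F(u)=R/(1-wm)$. If $m=0$ or $1$, then $u=0$, and $F(0)$ equals $R$ or $R/(1-w)$, respectively.

*Step 3.* As $z\ge wm^2/\rho$,

$$\frac{(1-w)R/\rho+wF(\tau)}{(1-w)A_0(p)+wA_\tau(p)}=\frac{1-w}{\rho(1+z\lambda_\tau)}+\frac{w}{1+(1-w)z\lambda_\tau}\le f(w,m)\le\frac1\kappa,$$

where $f=1$ if $w=0$ or $1$. Thus each point of $S$ satisfies at least one of

$$A_0(p)\ge\kappa R/\rho,\qquad A_\tau(p)\ge\kappa F(\tau). \tag{A.8}$$

Both conditions define closed sets. The first holds at $w=0$, where $R/\rho=A_0(p)$. The second holds at $w=1$, where $F(\tau)=A_\tau(p)$. By Lemma A.1, some $(w,p)\in S$ satisfies both. Fix this pair.

*Step 4.* For $t\le u$, the monotonicity of $H_t/(1-t)$ and (A.6)–(A.8) yield

$$\frac{A_t(p)}{1-t}\ge A_0(p)\ge\frac{\kappa F(u)}{1-u}\ge\frac{\kappa\bar A_u}{1-u}\ge\frac{\kappa\bar A_t}{1-t}.$$

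So $\mathrm{eff}_A(p,t)\ge\kappa$ for $t\le u$, and also $A_u(p)\ge\kappa F(u)$.

It remains to consider $u<t<\tau$. By (2), $A_t(p)\ge\kappa F(t)$ if and only if $\chi(\lambda_t)\ge0$, where

$$\chi(\lambda)=\frac1R\Big(1-w+\frac w{1+z\lambda}\Big)-\kappa\Big(\operatorname{tr}G^{-1}+\frac{\|\beta\|^2}{s+\lambda}\Big).$$

Now

$$(1+z\lambda)^2\chi'(\lambda)=\kappa\|\beta\|^2\Big(\frac{1+z\lambda}{s+\lambda}\Big)^2-\frac{wz}R$$

is nonincreasing in $\lambda$, by (A.5). Thus $\chi'$ can change sign only from positive to negative. Since $\chi$ is nonnegative at $\lambda_\tau$ and at $\lambda_u$ (possibly infinite), it is nonnegative between them. By (A.6), $\mathrm{eff}_A(p,t)\ge\kappa$ throughout $[0,\tau]$.

*Step 5.* It suffices to show that $\inf_\Omega M_A\le1/f(w,m)$ whenever $0<w<1$ and $f(w,m)>1$. Then $m>0$. Put $\nu=\rho/(\rho+w\lambda_\tau m^2)\in(0,1)$, so that

$$f(w,m)=\frac{(1-w)\nu}\rho+\frac{w\nu}{1-w+w\nu}.$$

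The inequality $f>1$ gives $\rho<\nu(1-w+w\nu)<1-w+w\nu^2$, and hence $1-\nu<m$. Therefore both

$$\xi=\{\rho/(1-w+w\nu^2)\}^{1/2}\quad\text{and}\quad\alpha=\xi(1-\nu)/m$$

lie in $(0,1)$. Let $\Omega_1$ consist of the points

$$e_1,\qquad x^\pm=-me_2\pm(\xi e_1+\alpha me_2),\qquad e_1+e_j\quad(3\le j\le q).$$

These span $\mathbb R^q$, and each satisfies

$$(1-w)(e_1^Tx)^2+w\{(e_1-e_2)^Tx-m\}^2=\rho. \tag{A.9}$$

For a measure $p$ on $\Omega_1$, let $L_t(p)$ be the minimum of $k^TH_t(p)k$ subject to $k^Te_1=1$. As in (A.3),

$$k^TH_\tau k=\min_y\{\mathrm E_p(k^Tx-y)^2+\lambda_\tau y^2\}.$$

Hence (A.9) gives, for every $p$,

$$(1-w)L_0(p)+wL_\tau(p)\le\rho+w\lambda_\tau m^2=\rho/\nu. \tag{A.10}$$

The unit mass at $e_1$ has $L_0=1$. Next, let $p'$ assign masses $(1\pm\alpha)/2$ to $x^\pm$. Since

$$\tfrac12(1+\alpha)x^+-\tfrac12(1-\alpha)x^-=\xi e_1,$$

the Cauchy–Schwarz inequality gives $\mathrm E_{p'}(k^Tx-y)^2\ge(\xi-\alpha y)^2$ whenever $k^Te_1=1$. Minimizing over $y$,

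$$\frac1{L_\tau(p')}\le\frac1{\xi^2}+\frac{\alpha^2}{\lambda_\tau\xi^2}=\frac{1-w+w\nu^2}\rho+\frac{w\nu(1-\nu)}\rho=\frac{1-w+w\nu}\rho.$$

Obtain $\Omega_\varepsilon$ from $\Omega_1$ by multiplying the first coordinate by $\varepsilon$, and identify measures on the two spaces. If $G(p)$ is nonsingular, $1/L_t(p)$ is the first diagonal element of $H_t^{-1}$ on $\Omega_1$. So, on $\Omega_\varepsilon$, we always have $\varepsilon^{-2}A_t(p)\le L_t(p)$, with convergence as $\varepsilon\to0$ when $G(p)$ is nonsingular.

Since $L_t$ is concave and nonnegative, mixing with a small amount of the uniform measure shows that $\liminf\varepsilon^{-2}\bar A_t\ge L_t(p)$ for every $p$. Hence, by (A.10),

$$\limsup_{\varepsilon\to0}M_A(\Omega_\varepsilon,\tau)\le\frac{\rho/\nu}{1-w+w\rho/(1-w+w\nu)}=\frac1{f(w,m)}.\qquad\square$$

***Proof of Theorem 3.*** In (a) and (b), the criterion is continuous and is positive at the uniform measure. So a maximizer $p$ exists, and has $G(p)$ nonsingular and $s(p)>0$.

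(a) For any measure $p'$, let $X=\{\det G(p')/\det G(p)\}^{1/q}$ and $Y=s(p')/s(p)$. Both $(\det G)^{1/q}$ and $s$ are concave. Hence the optimality of $p$ against $(1-\varepsilon)p+\varepsilon p'$ yields, as $\varepsilon\to0$,

$$\kappa_qX+(1-\kappa_q)Y\le1.$$

Thus $X^q\le\kappa_q^{-q}$. Also, by the arithmetic-geometric mean inequality,

$$X^qY\le\frac{q^q}{(q+1)^{q+1}}\cdot\frac1{\kappa_q^q(1-\kappa_q)}=\kappa_q^{-q}.$$

Now (2) gives $D_t(p')\le\kappa_q^{-q}D_t(p)$ for every $t$.

(b) Write $a=\operatorname{tr}G^{-1}$ and $r(x)=1-\beta^Tx$. The derivative of $s$ towards the unit mass at $x$ is $r(x)^2-s$. Hence, by (A.2),

$$\|G^{-1}x\|^2/a+r(x)^2/s\le2,\qquad x\in\Omega.$$

For $0<t<1$, take $B=H_t^{-1}$ and $b=\beta/(s+\lambda_t)$. By (2), $Bx-b=G^{-1}x-r(x)b$. The Cauchy–Schwarz inequality now gives $\|Bx-b\|^2\le2(a+s\|b\|^2)$. Since $\operatorname{tr}B=a+(s+\lambda_t)\|b\|^2$, Lemma 1(b) yields $(\operatorname{tr}B)^2\bar A_t\le2\operatorname{tr}B$, i.e., $\bar A_t\le2A_t(p)$. The case $t=0$ follows by continuity.

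(c) Only the upper bounds remain. Let $\Omega=\{0,e_1,\dots,e_q\}$, and let $p$ assign mass $w$ to the origin. Then $\det G$ is the product of the other masses, and $s=w$ if these are positive. By (2),

$$\mathrm{eff}_D(p,0)\le1-w,\qquad\lim_{t\to1}\mathrm{eff}_D(p,t)^q\le w(1-w)^q/(1-\kappa_q).$$

If $w\ge1-\kappa_q$, the first bound is at most $\kappa_q$. Otherwise, the second is below $\kappa_q^q$, because $w(1-w)^q$ increases up to $w=1/(q+1)>1-\kappa_q$. Thus $M_D(\Omega,1)\le\kappa_q$.

Finally, $M_A(\Omega,1)\le M_A(\Omega,\tau)$ for every $\Omega$, and $f(w,1)\to1+w$ as $\tau\to1$. Letting $w\to1$ in Theorem 2 completes the proof. □

***Proof of Theorem 4.*** For binary points, $g$ is the diagonal of $G$. As $q\ge3$, the uniform measure on the vectors with an odd number of ones has $G=(I_q+J_q)/4$. Mixing it with $p_*$ gives, for each $t_*\le v\le1$, a measure $p_v$ with $G(p_v)=(I_q+J_q)/(4v)$. Then

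$$H_t(p_v)=\frac{I_q+(1-t/v)J_q}{4v},\qquad D_t(p_v)=\frac{q+1-qt/v}{(4v)^q}. \tag{A.11}$$

Here we allow $t=1$ as well.

For any measure, the diagonal elements $g_i-tg_i^2$ of $H_t$ are at most $1/(4t)$, with equality only at $g_i=1/(2t)$. By Hadamard's inequality and (A.11), $\bar D_t=(4t)^{-q}$ for $t\ge t_*$, and this is attained precisely when $G=(I_q+J_q)/(4t)$.

(a) The function $y(q+1-y^q)$ increases on $[0,1]$ to the value $q$, so $t_*<u<\tau$. By (A.11), the optimality of $p_*$ at $t=0$, and the choice of $u$,

$$\mathrm{eff}_D(p_u,0)=\mathrm{eff}_D(p_u,\tau)=t_*/u.$$

As in Lemma 2, $\mathrm{eff}_D(p_u,t)\ge t_*/u$ on $[0,\tau]$. Any measure $p$ doing as well at both ends has $D_u(p)\ge D_u(p_u)=\bar D_u$, by linearity in $t$. It therefore has $G(p)=G(p_u)$. This proves (a).

(b) The first assertion follows from (a) with $t_*=q/(q+1)$ and $\tau=1$. For the second, take $v=2q/(2q+1)$, so that $t_*/v=1-1/(2q+2)$.

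For $t\le t_*$, the matrix $H_t(p_v)-(t_*/v)H_t(p_*)$ is nonnegative definite, whence $\mathrm{eff}_A(p_v,t)\ge t_*/v$. For $t\ge t_*$, the bound on the diagonal gives $\bar A_t\le1/(4tq)$. So, by (A.11),

$$\mathrm{eff}_A(p_v,t)\ge\frac{qt/v}{q-1+(q+1-qt/v)^{-1}}.$$

The right side is at least $t_*/v$ at $t=t_*$ and at $t=1$. Being a linear function divided by a positive convex function, it is at least $t_*/v$ in between. □

***Proof of Theorem 5.*** Let $n=q+1$, and let $u$ be as in Theorem 4, so that $0<1-u<1/n$. Multiply the masses of $p$ by $u$ and add mass $1-u$ at the null vector. Then replace each point $x$ by the $\pm1$ vector $y=(1,\,1_q^T-2x^T)^T$. By Theorem 4(a), $p$ is *D*-maximin if and only if the resulting points $y_j$ and positive masses $w_j$ satisfy

$$\Sigma_jw_jy_jy_j^T=I_n. \tag{A.12}$$

Suppose this holds with $n+r$ points, so that $p$ has $q+r$ support points. By (A.12), the matrix with elements $(w_iw_j)^{1/2}y_i^Ty_j$ is an orthogonal projector. Hence $l_j=1-nw_j\ge0$, and any $y_j$ with $l_j=0$ is orthogonal to all the others. Also, $\Sigma_jl_j=r$, and $r\ge1$ because $1-u<1/n$.

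Let $Y$ have columns $y_j$, and let $d\ge1$ be the rank of the nonnegative definite matrix

$$Q=YY^T-nI_n=\Sigma_jl_jy_jy_j^T.$$

The $y_j$ with $l_j>0$ span a space of dimension $d$. By the orthogonality just noted, the others number $n-d$, so exactly $d+r$ of the $l_j$ are positive. A space of dimension $d$ contains at most $2^{d-1}$ vectors with elements $\pm1$ and first element 1. Thus

$$d+r\le2^{d-1}. \tag{A.13}$$

We now use congruences familiar from the maximal determinant problem (cf. Ehlich, 1964). The rows of $Y$ have elements $\pm1$ and length $n+r\equiv r\pmod4$. So $Q_{ii}=r$, $Q_{ij}\equiv r\pmod2$, and

$$Q_{ij}+Q_{ik}+Q_{jk}\equiv-r\pmod4$$

for distinct $i,j,k$. Regard $Q$ as the Gram matrix of $n$ vectors.

(i) If $r=1$, these vectors are all parallel, and $d=1$.

(ii) If $r=2$, any two are parallel or orthogonal, and no three are mutually orthogonal. So $d\le2$.

(iii) If $r=3$, change the signs of rows of $Y$ to make every $Q_{1j}\equiv3\pmod4$. Then all elements of $Q$ equal 3 or $-1$. Any four distinct vectors therefore add up to zero, so $d\le3$.

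In each case $d\le r\le3$, contradicting (A.13). Hence $r\ge4$.

For the construction, we use the switching of a closed quadruple (Orrick, 2008). Let $k_1,k_2,\dots$ be the columns of a Hadamard matrix of order $n/2$ whose first row and column consist of ones. The $n$ vectors $(k_j^T,\pm k_j^T)^T$ are mutually orthogonal. Denote the four arising from $k_1,k_2$ by $h_1=1_n,h_2,h_3,h_4$.

The elementwise product of these four is $1_n$. Hence the vectors

$$h_j'=\tfrac12(h_1+h_2+h_3+h_4)-h_j,\qquad1\le j\le4,$$

have elements $\pm1$ and first element 1. They differ from all the original $n$ vectors because $h_i^Th_j'=\pm n/2$. Since $\tfrac12J_4-I_4$ is orthogonal, $\Sigma_jh_j'h_j'^T=\Sigma_jh_jh_j^T$.

Assign mass $1-u$ to each $h_j$, mass $1/n-(1-u)$ to each $h_j'$, and mass $1/n$ to each of the other $n-4$ original vectors. Then (A.12) holds. Deleting $h_1$, which represents the null vector, and dividing the remaining masses by $u$, we get a *D*-maximin measure on $q+4$ points. □

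## References

Atwood, C.L. (1969). Optimal and efficient designs of experiments. *Ann. Math. Statist.* 40, 1570–1602.

Bose, M. and Mukerjee, R. (2015). Optimal design measures under asymmetric errors, with application to binary design points. *J. Statist. Plann. Inference* 159, 28–36. arXiv:1405.3126.

Dette, H. (1997). Designing experiments with respect to 'standardized' optimality criteria. *J. Roy. Statist. Soc. B* 59, 97–110.

Ehlich, H. (1964). Determinantenabschätzungen für binäre Matrizen. *Math. Z.* 83, 123–132.

Gao, L.L. and Zhou, J. (2014). New optimal design criteria for regression models with asymmetric errors. *J. Statist. Plann. Inference* 149, 140–151.

Gao, L.L. and Zhou, J. (2017). D-optimal designs based on the second-order least squares estimator. *Statist. Papers* 58, 77–94.

Läuter, E. (1974). Experimental design in a class of models. *Math. Operationsforsch. Statist.* 5, 379–398.

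Müller, C.H. (1995). Maximin efficient designs for estimating nonlinear aspects in linear models. *J. Statist. Plann. Inference* 44, 117–132.

Orrick, W.P. (2008). Switching operations for Hadamard matrices. *SIAM J. Discrete Math.* 22, 31–50.

Titterington, D.M. (1975). Optimal design: some geometrical aspects of D-optimality. *Biometrika* 62, 313–320.

Wang, L. and Leblanc, A. (2008). Second-order nonlinear least squares estimation. *Ann. Inst. Statist. Math.* 60, 883–900.

Yeh, C.-K. and Zhou, J. (2021). Properties of optimal regression designs under the second-order least squares estimator. *Statist. Papers* 62, 75–92.

Yin, Y. and Zhou, J. (2017). Optimal designs for regression models using the second-order least squares estimator. *Statist. Sinica* 27, 1841–1856.

Zabolotnii, S. (2026). Optimal experimental design for the polynomial maximization method: a higher-order reserve beyond second-order design theory. arXiv:2610.33921.
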